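\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{result}{Result}
\newtheorem{note}{Note}
\numberwithin{equation}{section}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Which Classifications Can Be Learned?\\ The Limits of False Discovery Rate Control for Multi-Way Classified Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grouped Benjamini--Hochberg (BH) procedures with oracle weights control the False Discovery Rate (FDR) under positive regression dependence (PRDS), and they can be far more powerful than BH. We prove that no procedure can learn this gain from the p-values and keep the PRDS guarantee. A group that is rich in signals can be imitated exactly by positively dependent nulls. We then determine what can be learned when dependence is confined to specified classifications of a multi-way array. Call a classification clear if it is not nested in any of these. In a general monotone random-effects model, every valid procedure is asymptotically limited by the oracle that sees only the clear effects, run at level $\alpha/(1-\eps^*)$, where $\eps^*$ bounds the local proportion of signals. The constant $1-\eps^*$ is best possible. Whenever the dependence is so confined, a data-adaptive weighted BH procedure with finite-sample FDR control matches the same oracle at level $\alpha$. Under an explicit weak-signal condition this procedure is exactly optimal.
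\end{abstract}

\section{Introduction}

In an electroencephalography (EEG) study, hypotheses are classified by electrode, by brain region and by time. Such a classification plays two roles. Hypotheses in one group tend to be false together, which is the reason to weight the groups. Their test statistics also tend to share noise, which is the reason to ask for FDR control under positive dependence.

Nandi and Sarkar (2021) developed weighted BH procedures for hierarchical, simultaneous and overlapping classifications. Their oracle procedures, which are given the proportion of nulls in every group, control the FDR when the p-values are Positively Regression Dependent on the Subset (PRDS) of nulls. Their data-adaptive procedures are justified under independence, with some numerical support under positive dependence. The same gap runs through the literature on grouped testing, and it raises a basic question.
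\begin{quote}
\emph{Can the power of the oracle be learned from the p-values without giving up FDR control under positive dependence? If not, how much of it can?}
\end{quote}

In this article we answer both parts. Under PRDS alone the classifications cannot be learned: whatever a procedure does with the group labels, it cannot reliably make more discoveries than BH at a somewhat higher level. When dependence is confined to certain classifications, the ones that cannot be learned are precisely those nested in them. All the others can be used in full. Borrowing two words from experimental design, we call the first kind \emph{aliased} and the second kind \emph{clear}.

Section 2 reviews related work and sets up the model. Section 3 gives the limits and the procedure that meets them. Section 4 evaluates the limits in examples, Section 5 returns to the EEG layout, and Section 6 concludes. All proofs are in the Appendix.

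\section{Existing research and our contributions}

\subsection{Learning weights from group structure}

Hu, Zhao and Zhou (2010) introduced the grouped BH procedure. Nandi, Sarkar and Chen (2021) and Nandi and Sarkar (2021) extended it to richer structures. Optimal use of groups was studied through the local false discovery rate (Lfdr) by Cai and Sun (2009), and through weights by Roquain and van de Wiel (2009) and Durand (2019). Under independence, structure can be learned with finite-sample FDR bounds (Lei and Fithian, 2018; Li and Barber, 2019; Ignatiadis and Huber, 2021).

Finite-sample results under dependence use information beyond PRDS. Examples are independent blocks (Guo and Sarkar, 2020; Ignatiadis and Huber, 2021), a dependency graph (Nguyen and Fithian, 2025), a known conditional law (Fithian and Lei, 2022), and independent auxiliary data (Oh, 2026). Under PRDS alone, the procedures of Blanchard and Roquain (2009) and Goeman (2026) adapt to the number of nulls but do not use groups.

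\subsection{Our contribution}

Theorem 1 is a finite-sample inequality obeyed by \emph{every} FDR controlling procedure, for any system of nested, crossed or overlapping groups. Theorem 2 gives a data-adaptive weighted BH procedure with finite-sample FDR control. Theorem 3, the main result, shows that in multi-way arrays the two match up to a factor $1-\eps^*$ in the level, and match exactly for weak signals. Theorem 4 shows that the factor cannot be improved.

\subsection{Comparison with closely related work}

Particular adaptive rules are known to fail under positive dependence (Blanchard and Roquain, 2009; Zhang, 2026). Rabinovich, Jordan and Wainwright (2020) bound the trade-off between false discoveries and missed signals within a given model. We know of no earlier result that limits the value of group information for all procedures with a PRDS guarantee.

Several ingredients are borrowed. The confusion between heterogeneity and contagion goes back to Feller (1943), and Efron (2007) stressed that correlated nulls can look like signals. Our addition is an exact imitation, within the PRDS class, that yields a sharp bound. Learning weights from independent hypotheses is the cross-weighting idea of Ignatiadis and Huber (2021). Our estimate of the number of nulls is that of Storey, Taylor and Siegmund (2004), with a correction modelled on Guo and Sarkar (2020). Lemma 3 uses standard tools for exchangeable arrays (Kallenberg, 2005) and the Cauchy--Schwarz argument of hypergraph quasirandomness (see Towsner, 2017).

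\subsection{Preliminaries}

\subsubsection{The guarantee}

Let $\mathbf P=(P_1,\dots,P_N)$ be the p-values and $I^0$ the set of true nulls. A procedure, possibly randomized, returns a set $\cR$ of $R=|\cR|$ rejections. Its FDR is $E[|\cR\cap I^0|/(R\vee1)]$. The analyst specifies for each $i$ a neighbourhood $\cN_i\ni i$ within which dependence is allowed. Let $O_i$ be its complement.

\begin{assump}[Local PRDS]\rm
For each $i\in I^0$, $P_i$ is uniform on $(0,1)$ and independent of $\mathbf P_{O_i}$. Moreover, $E[\phi(\mathbf P)\mid P_i=p,\mathbf P_{O_i}]$ is non-decreasing in $p$ for every bounded, coordinatewise non-decreasing $\phi$.
\end{assump}

\begin{defn}\rm
A procedure is \emph{valid} if its FDR is at most $\alpha$ for every $I^0$ and every law of $\mathbf P$ satisfying Assumption 1.
\end{defn}

If every $\cN_i$ contains all hypotheses, Assumption 1 is the PRDS condition of Benjamini and Yekutieli (2001). If $\cN_i=\{i\}$, it is the usual independence condition. It always implies PRDS, so the BH procedure (Benjamini and Hochberg, 1995) is always valid. It holds for one-sided Gaussian tests whose correlations are non-negative and vanish outside the neighbourhoods. We use two known results.

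\begin{result}[Blanchard and Roquain, 2008]\rm
Let $P_i$ be uniform, let $\mathbf P$ be PRDS on $P_i$, and let $R\in\{0,\dots,N\}$ be a non-increasing function of $\mathbf P$. Then $E[\one(P_i\le cR)/(R\vee1)]\le c$ for all $c\ge0$.
\end{result}

\begin{result}[Harris inequality; Esary, Proschan and Walkup, 1967]\rm
Two bounded non-decreasing functions of independent real random variables have non-negative covariance.
\end{result}

\subsubsection{The model in which power is measured}

Take any finite family of groups $G\subseteq\{1,\dots,N\}$. Give them independent, unobserved \emph{effects} $\xi_G$, uniform on $(0,1)$. Given the effects, the hypotheses are generated independently. Hypothesis $i$ is false with probability $\eps_i\le\eps^*<1$. If it is true, $P_i$ is uniform. If it is false, $P_i$ has a continuous, strictly decreasing density on $(0,1]$ that vanishes at $1$. Both $\eps_i$ and this density may depend on the effects of the groups containing $i$. Write $f_i$ for the resulting mixture density, so that $f_i(1)=1-\eps_i$.

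A group $G$ is \emph{aliased} if $G\subseteq\cN_i$ for every $i\in G$, and \emph{clear} otherwise. We use the same words for its effect.

\begin{assump}\rm
For $p<p'$, the difference $f_i(p)-f_i(p')$ is non-decreasing in each aliased effect.
\end{assump}

This is assumed throughout. It holds if raising an effect turns some nulls into signals, of whatever strengths. An important case is that of a \emph{common alternative} density $g$. Then
\[
f_i=g_{\eps_i},\qquad g_\eps=1-\eps+\eps g,
\]
and Assumption 2 says that $\eps_i$ is non-decreasing in the aliased effects. The products of Bernoulli group indicators in the simulations of Nandi and Sarkar (2021) have this form.

Given the effects and the states of the hypotheses, these p-values are independent. Our bounds therefore measure the cost of \emph{guarding against} dependence, which is paid even when there is none.

\section{Main results and proposed methodology}

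\subsection{Generalized classification}

Let $\cC$ be the $\sigma$-field of the clear effects. Define
\[
\bar f_i(p)=E[f_i(p)\mid\cC],\qquad \bar\eps_i=E[\eps_i\mid\cC],\qquad L_i=\frac{1-\bar\eps_i}{\bar f_i(P_i)} .
\]
Thus $L_i$ is the Lfdr of an oracle that sees only the clear effects. The density $\bar f_i$ is continuous, and it is either strictly decreasing or identically $1$. For $\gamma\in(0,1]$ put
\[
t_i(\gamma)=\inf\{p\in(0,1]:(1-\bar\eps_i)/\bar f_i(p)\ge\gamma\}.
\]

The key step is to split $f_i$ into a null part and a non-null part in a second way.

\begin{lemma}\rm
Suppose $f_i=u_i+v_i$ for every $i$, where $u_i,v_i\ge0$ are functions of $p$ and of the effects of the groups containing $i$. Suppose that, for some $\cC$-measurable $\pi_i$,
\begin{enumerate}
\item[(a)] $\int_0^1u_i=\pi_i$, and $E[u_i(p)\mid\cC]=\pi_i$ for every $p$;
\item[(b)] $u_i(p)-u_i(p')$, for $p<p'$, and $\int_0^xv_i$, for $x\in[0,1]$, are non-decreasing in each aliased effect.
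\end{enumerate}
Then every valid procedure satisfies
\[
E\Big[\frac1{R\vee1}\sum_{i\in\cR}\frac{u_i(P_i)}{f_i(P_i)}\Big]\le\alpha .
\]
\end{lemma}

The splitting gives a second explanation of the same data. In it, the aliased effects have no influence on which hypotheses are true. They act only as shared noise.

\begin{thm}\rm
Every valid procedure has the following properties.
\begin{enumerate}
\item[(i)] For $\gamma\in(0,1]$, let $M_\gamma=\sum_i\{1-f_i(P_i\vee t_i(\gamma))/f_i(P_i)\}$. Then
\begin{equation}\label{e:main}
E\Big[\frac{(R-M_\gamma)_+}{R\vee1}\Big]\le\frac{\alpha}{(1-\eps^*)\gamma}.
\end{equation}
Here $0\le M_\gamma\le\#\{i:L_i<\gamma\}$ and $E[M_\gamma]=\sum_iE(1-L_i/\gamma)_+$.
\item[(ii)] With a common alternative,
\begin{equation}\label{e:avg}
E\Big[\frac1{R\vee1}\sum_{i\in\cR}L_i\Big]\le\frac{\alpha}{1-\eps^*}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{note}\rm
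Under PRDS alone every group is aliased, so $L_i$ is a fixed function of $P_i$. Inequality \eqref{e:avg} then says that the discoveries must be justified by their own p-values, with no credit for the rest of their groups. The procedure need not be monotone, symmetric or of BH type, and it may be tailored to the model. The oracle grouped BH escapes the theorem only because it is given information about $I^0$.
\end{note}

\subsection{Simultaneous and hierarchical classification}

Now index the hypotheses by $i=(i_1,\dots,i_S)\in\prod_s\{1,\dots,n_s\}$, and let $n=\min_sn_s\to\infty$. Each non-empty $A\subseteq\{1,\dots,S\}$ defines a classification, which groups the hypotheses by $i_A$. Its effects are $\xi_{A,i_A}$. The density $f_i$ is a fixed function of $(\xi_{A,i_A})_A$, the same for all $i$ and $n$. All interactions are allowed. A hierarchy is the case in which only $A=\{1\},\{1,2\},\dots$ enter.

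Dependence is specified by a non-empty family $\cD$ of subsets of $\{1,\dots,S\}$:
\[
\cN_i=\{j:\ j_A=i_A\text{ for some }A\in\cD\}.
\]
The choice $\cD=\{\{1,\dots,S\}\}$ is independence, and $\cD=\{\emptyset\}$ is unrestricted PRDS. The groups of classification $A$ are aliased exactly when $A$ contains a member of $\cD$. We call every other set $A$, including possibly $\emptyset$, clear. Subsets of clear sets are clear.

\subsubsection{Oracle procedure}

The $L_i$ now have a common law. Let $q$ be its quantile function, and put
\[
Q(r)=\frac1r\int_0^rq(x)\,dx,\qquad r(\alpha)=\sup\{r\in(0,1]:Q(r)\le\alpha\},
\]
with $\sup\emptyset=0$. The \emph{clear oracle} rejects the smallest $L_i$ for as long as their average is at most $\alpha$. It rejects a limiting fraction $r(\alpha)$ of the hypotheses.

\begin{defn}\rm
The \emph{optimal discovery rate} $r^*(\alpha)$ is the supremum of all $r$ for which some sequence of valid procedures has $\Pr(R\ge rN)\to1$.
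\end{defn}

We ask for probability tending to one because a valid procedure can always reject everything with probability $\alpha$.

\subsubsection{Data-adaptive procedure}

The following definition applies to arbitrary neighbourhoods.

\begin{defn}[Clear-GBH]\rm
Fix a testing set $B$ and $\lambda\in[0,1)$. Compute scores $w_i\ge0$, $i\in B$, in any way from the p-values indexed by $\bigcap_{i\in B}O_i$. Set $w_i=0$ outside $B$, and put
\[
\widehat N_i=\frac1{1-\lambda}\Big\{\sum_{j\in\cN_i}w_j+\sum_{j\in O_i}w_j\one(P_j\ge\lambda)\Big\},\qquad
\widehat N=\max_{i\in B}\widehat N_i .
\]
Apply the level $\alpha$ BH procedure to the $N$ weighted p-values $\widehat NP_i/(Nw_i)$, read as $\infty$ when $w_i=0$.
\end{defn}

\begin{thm}\rm
The Clear-GBH is valid.
\end{thm}

We next choose the scores for an array with $\emptyset\notin\cD$. In each coordinate, call levels $1,\dots,K$ reference levels, the next $\nu$ levels training levels, and the rest testing levels. Let $B'$ consist of the hypotheses with only training levels, and $B$ of those with only testing levels. The \emph{signature} $Z_i$ of $i\in B\cup B'$ records the first $K$ binary digits of each of the p-values
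\[
P_{(i_A,\,j_{A^c})},\qquad A\text{ clear},\quad j\in\{1,\dots,K\}^S .
\]
It thus samples each clear group containing $i$. Put $\lambda=1-1/K$. For a map $\tau$ from signatures to $\{0,1/K,\dots,1\}$, and for $C=B$ or $B'$, define
\[
\hat r_C(\tau)=\frac1{|C|}\sum_{i\in C}\one(P_i\le\tau(Z_i)),\qquad
\hat v_C(\tau)=\frac K{|C|}\sum_{i\in C}\tau(Z_i)\one(P_i\ge\lambda).
\]
Let $\hat\tau$ maximize $\hat r_{B'}(\tau)$ subject to
\begin{equation}\label{e:feas}
\hat v_{B'}(\tau)+1/K\le\alpha\,\hat r_{B'}(\tau),
\end{equation}
with $\hat\tau\equiv1$ if no map is feasible. The scores are $w_i=\hat\tau(Z_i)$.

Each p-value used here agrees with any member of $B$ only on a clear set of coordinates. Hence Theorem 2 applies for every $K$ and $\nu$. For the limit, take $\nu=\lfloor\sqrt n\rfloor$ and let $K\to\infty$ with $K(2K)^S\le\frac18\log_2n$.

\subsubsection{Optimality}

With a common alternative, let $\eps_i^+$ be the supremum of $\eps_i$ over the aliased effects, with the clear effects held fixed. Put $\rho_i=g_{\eps_i^+}/g_{\bar\eps_i}$, defined at $0$ by its limit.

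\begin{thm}\rm
Let $\alpha<1-\eps^*$.
\begin{enumerate}
\item[(i)] For every sequence of valid procedures and every $r\in(0,1]$,
\[
\limsup\Pr(R\ge rN)\le\frac{\alpha}{(1-\eps^*)Q(r)} .
\]
\item[(ii)] If $\emptyset\notin\cD$, the Clear-GBH has $R/N\ge r(\alpha)-o_P(1)$. Hence
\begin{equation}\label{e:sand}
r(\alpha)\ \le\ r^*(\alpha)\ \le\ r\Big(\frac{\alpha}{1-\eps^*}\Big).
\end{equation}
If $\emptyset\in\cD$, then $\bar\eps_i=\bar\eps$ is constant and BH has $R/N\ge r((1-\bar\eps)\alpha)-o_P(1)$. The upper bound in \eqref{e:sand} is unchanged.
\item[(iii)] Let $\emptyset\notin\cD$ and $r(\alpha)>0$, and put $\gamma=q(r(\alpha))$. Suppose there is a common alternative and, almost surely,
\begin{equation}\label{e:weak}
\int_0^1\big\{g_{\eps_i^+}(p)-(1-\bar\eps_i)\rho_i(t_i(\gamma))\big\}_+\,dp\le\bar\eps_i .
\end{equation}
Then $r^*(\alpha)=r(\alpha)$.
\end{enumerate}
\end{thm}

\begin{note}\rm
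If $\eps^*=0.1$ and $\alpha=0.05$, all the aliased classifications together are worth no more than raising the level to $0.056$. Condition \eqref{e:weak} says that few signals are strong, and under it these classifications are worth nothing. If no aliased effect enters $f_i$, the clear oracle is the full Lfdr oracle. The Clear-GBH then matches it without a model for how the classifications interact.
\end{note}

Part (iii) shows that the lower end of \eqref{e:sand} is reached. The upper end cannot be improved either.

\begin{thm}\rm
Let $\eps^*\in(0,1)$ and $\kappa\in(1-\eps^*,1]$. There are a level $\alpha<1-\eps^*$ and a common-alternative model with $S=2$ and $\cD=\{\{1\}\}$ for which $r^*(\alpha)>r(\alpha/\kappa)$.
\end{thm}

\section{Numerical illustrations}

The figures below are rounded evaluations of the formulas above, not simulations. We take $\alpha=0.05$ and $\eps^*=0.1$.

\medskip\noindent\textbf{Almost everything or almost nothing.}
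In a one-way layout, let each group be active with probability $0.02$. Let $\eps_i=0.1$ in active groups and $\eps_i=0$ elsewhere, and take $g(p)=1000(1-p)^{999}$.

Under independence the oracle threshold in active groups is $0.0058$. It finds $99.7\%$ of the signals, and the Clear-GBH matches its discovery rate in the limit. Now require validity under positive dependence within groups. Then $L_i\ge\gamma:=0.998/2.998$, so $M_\gamma=0$, and \eqref{e:main} gives
\[
\Pr(R>0)<0.17 .
\]
Whatever the number and size of the groups, every valid procedure makes no discovery at all with probability above $0.83$.

\medskip\noindent\textbf{Gaussian tests in a two-way layout.}
Let rows and columns be active independently, each with probability $0.1$. Let $\eps_i=0.1$ where both are active and $\eps_i=0$ elsewhere. The tests are one-sided, and signals have $N(3,1)$ statistics. Theorem 3 gives the following.
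\begin{center}
\begin{tabular}{llcc}
\hline
 & & \multicolumn{2}{c}{Discoveries per 100 signals}\\
Dependence allowed & Clear effects & Attained & Upper bound\\
\hline
None & rows, columns & 66 & 68\\
Within rows & columns & 28 & 29\\
Within rows and columns & none & 7.2 & 7.8\\
Any PRDS & none & 7.2 & 7.8\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{An exact case.}
Change the activity probabilities to $1/2$ and the signal mean to $2$, and allow dependence within rows and columns. The two sides of \eqref{e:weak} are $0.015$ and $0.025$. So the optimal rate is that of the oracle that ignores both classifications, $2.3$ discoveries per 100 signals. Under independence $12$ are attainable.

\section{Implications for the EEG layout}

The hypotheses in the EEG analysis of Nandi and Sarkar (2021) are indexed by two electrodes and a time point, and the electrodes belong to overlapping brain regions. Tests that share an electrode reuse its recordings. It is therefore natural to let $\cN_i$ contain all of them.

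The electrode groups are then aliased. Theorem 1, which permits the overlapping regions, limits every valid procedure through an Lfdr that ignores the electrode effects. Effects of regions and of time points remain clear, unless dependence is also allowed throughout those groups. This says nothing against the discoveries reported for that dataset. It shows that large gains from weights learned within electrodes must rest on an assumption stronger than positive dependence.

\section{Conclusion}

A classification can be used to learn weights, or dependence within it can be left unspecified apart from its sign. Up to the sharp factor $1-\eps^*$ in the level, one cannot have both. The gap between oracle and data-adaptive grouped procedures under PRDS therefore cannot be closed by a better estimator or a better proof.

The results have limits. When \eqref{e:weak} fails we have not located $r^*(\alpha)$ within the interval \eqref{e:sand}, and under unrestricted PRDS we also give only an interval. The attainment result needs every dimension of the array to grow. Our scores converge slowly and are meant to prove attainability; in practice Theorem 2 allows any regression method in their place. Finally, the imitating laws are not Gaussian, so the bounds do not cover procedures that are valid only under a parametric model of dependence.

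\appendix
\section{Proofs}

\subsection{Proof of Lemma 1}

Fix the clear effects and generate data in a second way. Put each $j$ in $I^0$ with probability $\pi_j$, independently of one another and of the aliased effects. Given all of these, draw the $P_j$ independently, with density $u_j/\pi_j$ if $j\in I^0$ and $v_j/(1-\pi_j)$ otherwise. By (a), these are densities.

The effects and the p-values have the same joint law as in the original model. Given both, $i$ lies in $I^0$ with probability $u_i(P_i)/f_i(P_i)$. So the expectation in the lemma is the FDR of the second model, averaged over $I^0$ and the clear effects. It remains to verify Assumption 1 for each fixed $I^0$, with the aliased effects integrated out.

By (a) and (b), raising an aliased effect adds to $u_j$ a non-increasing function with integral zero. Hence $\int_0^xu_j$, like $\int_0^xv_j$, is non-decreasing in the aliased effects. Write $P_j$ as its conditional quantile function evaluated at an independent uniform variable $U_j$. Then every $P_j$ is non-increasing in the aliased effects.

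Fix $i\in I^0$. Let $\theta$ collect the aliased effects of the groups containing $i$. Let $\omega$ collect the other aliased effects and the $U_j$, $j\ne i$. An aliased group containing $i$ does not meet $O_i$. So $\mathbf P_{O_i}$ is a function of $\omega$, which is independent of $(\theta,P_i)$. By (a), $P_i$ is uniform, and given $P_i=p$ the vector $\theta$ has density $u_i(p)/\pi_i$.

Let $\phi$ be bounded and non-decreasing, and fix $\omega$. Let $\Phi_p(\theta)$ be $\phi(\mathbf P)$ with $P_i$ replaced by $p$. It is non-increasing in $\theta$ and non-decreasing in $p$. For $p<p'$, the function $u_i(p)-u_i(p')$ is bounded and non-decreasing in $\theta$, with mean zero. Result 2 gives the first inequality in
\[
E_\theta[\Phi_p\,u_i(p)]\le E_\theta[\Phi_p\,u_i(p')]\le E_\theta[\Phi_{p'}\,u_i(p')].
\]
Thus $E[\phi(\mathbf P)\mid P_i=p,\omega]$ is non-decreasing in $p$. Averaging over $\omega$ given $\mathbf P_{O_i}$ gives Assumption 1. \hfill$\square$

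\subsection{Proof of Theorem 1(i)}

Drop the index $i$. Put $t=t(\gamma)$, $\pi=1-\eps^*$ and $c=\pi\gamma$. Define
\[
m=\int_0^1\{f(p)-f(p\vee t)\}\,dp,\qquad y=\int_0^1\{f(p\vee t)-f(1)\}\,dp .
\]
Both are non-negative and, by Assumption 2, non-decreasing in the aliased effects. Also $m+y=\eps$. Bars denote expectations given $\cC$. Set
\[
u(p)=\pi+c\{f(p\vee t)-\bar f(p\vee t)+m-\bar m\},\qquad v=f-u .
\]
Condition (a) holds because $\int_0^1f(p\vee t)\,dp=1-m$. The part of (b) concerning $u$ is Assumption 2. Since $\bar f(p\vee t)\le(1-\bar\eps)/\gamma$ and $\bar m\le\bar\eps$,
\begin{equation}\label{e:u}
u(p)-cf(p\vee t)\ge\pi\{1-(1-\bar\eps)-\gamma\bar\eps\}\ge0 .
\end{equation}
In particular $u\ge0$. Next,
\[
v(p)=(1-c)f(p)+c\{f(p)-f(p\vee t)\}+c\bar f(p\vee t)-c(m-\bar m)-\pi .
\]
This is non-increasing in $p$. Raising an aliased effect adds to it a non-increasing function with integral zero, which gives the rest of (b).

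To see that $v\ge0$, it suffices to consider
\[
v(1)=\eps^*-\eps-c(\bar y-y).
\]
For two values $\theta,\theta'$ of the aliased effects, monotonicity of $y$ and $m$ gives
\[
y(\theta')-y(\theta)\le y(\theta\vee\theta')-y(\theta)\le\eps(\theta\vee\theta')-\eps(\theta)\le\eps^*-\eps(\theta).
\]
Averaging over $\theta'$ gives $\bar y-y\le\eps^*-\eps$. Hence $v(1)\ge0$.

Let $X_i\in[0,1]$ be the $i$th summand of $M_\gamma$. By \eqref{e:u}, $u_i(P_i)/f_i(P_i)\ge c(1-X_i)$. Also $\sum_{i\in\cR}(1-X_i)\ge(R-M_\gamma)_+$. Lemma 1 now gives \eqref{e:main}. Finally, $X_i>0$ requires $P_i<t_i$, that is, $L_i<\gamma$, and $E[X_i\mid\cC]=\bar m_i=E[(1-L_i/\gamma)_+\mid\cC]$. \hfill$\square$

\subsection{Proof of Theorem 1(ii)}

The following lemma also serves for Theorem 3(iii). Values at $0$ are limits.

\begin{lemma}\rm
Assume a common alternative. Let $\pi_i\in(0,1-\bar\eps_i]$ and $s_i\in[0,1]$ be functions of the clear effects of the groups containing $i$, such that
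\begin{equation}\label{e:J}
\int_0^1\min\{\rho_i(s_i),\,g_{\eps_i^+}(p)/\pi_i\}\,dp\ge1 .
\end{equation}
Then every valid procedure satisfies $E[(R\vee1)^{-1}\sum_{i\in\cR}\pi_i/\bar f_i(P_i\wedge s_i)]\le\alpha$.
\end{lemma}

\noindent\emph{Proof.}
Drop $i$, and write $a=\bar\eps$ and $e=\eps^+$. By Lemma 1, it suffices to find $u$ satisfying (a), (b) and
\begin{equation}\label{e:box}
\pi g_\eps(p)/g_a(p\wedge s)\le u(p)\le g_\eps(p).
\end{equation}
If $a=0$ or $a=e$, then $\eps$ does not depend on the aliased effects, and $u=\pi$ works. So let $0<a<e$.

The function $\rho=e/a-(e/a-1)/g_a$ is bounded, continuous and decreasing. By Jensen's inequality, $\int_0^1\rho\le1$. Since $\pi\le g_a$, we have $\rho\le g_e/\pi$. Consider
\[
k(p)=\min\{\rho(p\wedge x),\,g_e(p)/\pi\}.
\]
Its integral is continuous in $x$. It is at least $1$ at $x=s$ by \eqref{e:J}, and at most $1$ at $x=1$. Fix $x\in[s,1]$ with $\int_0^1k=1$. Then $k$ is non-increasing and $\rho(p)\le k(p)\le\rho(p\wedge s)$. Set
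\[
u(p)=\pi\Big\{1+\frac{\eps-a}{e-a}\,(k(p)-1)\Big\}.
\]
Condition (a) and the part of (b) concerning $u$ are immediate.

The inequalities \eqref{e:box} are linear in $\eps$, so we check them at $e$ and at $0$. At $\eps=e$ we have $u=\pi k$, and they follow from $\rho\le k\le g_e/\pi$. At $\eps=0$ we have $u=\pi(e-ak)/(e-a)$. Since $(e-a\rho)/(e-a)=1/g_a$, this lies between $\pi/g_a(p\wedge s)$ and $\pi/g_a(p)\le1$.

It remains to treat $v$. We have $(e-a)\,\partial v/\partial\eps=\chi$, where
\[
\chi=g_e-g_a-\pi(k-1)=\max\{\chi_1,\ \pi-g_a\},\qquad
\chi_1(p)=g_e(p)-g_a(p)-\pi\{\rho(p\wedge x)-1\}.
\]
On $(0,x]$ we have $\chi_1=(\rho-1)(g_a-\pi)$, and beyond $x$ the function $\chi_1$ is decreasing. So once $\chi_1$ is negative, it stays non-positive. The same holds for $\chi$, because $\pi-g_a\le0$. As $\int_0^1\chi=0$, every partial integral $\int_0^z\chi$ is non-negative. This completes (b). \hfill$\square$

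\medskip
For Theorem 1(ii), take $\pi_i=1-\eps^*$ and let $s_i=s$ solve $g(s)=1$. Then $\rho_i(s)=1$ and $g_{\eps_i^+}\ge\pi_i$, so \eqref{e:J} holds. Moreover $\bar f_i(P_i\wedge s)=\max\{\bar f_i(P_i),1\}\le1/L_i$. Lemma 2 gives \eqref{e:avg}. \hfill$\square$

\subsection{Proof of Theorem 2}

Fix $i\in I^0\cap B$ and condition on $\mathbf P_{O_i}$. All the scores and $\widehat N_i$ are then fixed. As functions of the remaining p-values, $\widehat N$ is non-decreasing and so $R$ is non-increasing. Rejection of $i$ implies $w_i>0$ and $P_i\le\alpha w_iR/\widehat N_i$. Result 1 gives
\[
\mathrm{FDR}\le\alpha\sum_{i\in I^0\cap B}E[w_i/\widehat N_i],
\]
with $0/0=0$. Since $P_i$ is uniform and independent of $\mathbf P_{O_i}$,
\[
E\Big[\frac{w_i}{\widehat N_i}\Big]=E\Big[\frac{w_i\one(P_i\ge\lambda)}{(1-\lambda)\widehat N_i}\Big]\le E\Big[\frac{w_i\one(P_i\ge\lambda)}{\sum_jw_j\one(P_j\ge\lambda)}\Big].
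\]
The right-hand sides sum to at most $1$. \hfill$\square$

\subsection{Signatures recover the clear oracle}

Let $\emptyset\notin\cD$, and extend the array to $\{0,1,2,\dots\}^S$. Write $0$ for the index $(0,\dots,0)$, and put $z(j)=\{s:j_s=0\}$. Let $\cT$ be the completed $\sigma$-field generated by the $P_j$ with $z(j)$ clear. The $\sigma$-fields of the signature $Z_0$ increase to $\cT$ as $K\to\infty$.

\begin{lemma}\rm
For every bounded measurable $\phi$, $E[\phi(P_0)\mid\cT]=E[\phi(P_0)\mid\cC]$.
\end{lemma}

\noindent\emph{Proof.}
Absorb the randomness used to draw $P_j$ into the effect of the singleton $\{j\}$, which is aliased. Then $Y_j=\phi(P_j)$ is a fixed function of $\xi(j)=(\xi_{A,j_A})_A$. Permuting the levels of any coordinate preserves the law of the effects.

\emph{Step 1: $E[Y_0\mid\cT]$ is a function $h(\xi(0))$.}
The variables $h_K=E[Y_0\mid Z_0]$ converge to $E[Y_0\mid\cT]$ in $L^2$. Exchange levels $1,\dots,K$ with $K+1,\dots,2K$ in every coordinate. This fixes the limit and sends $h_K$ to some $h_K'$, so $\|h_K-h_K'\|_2\to0$. Given $\xi(0)$, the variables $h_K$ and $h_K'$ are independent and identically distributed. Hence $E\,\mathrm{Var}(h_K\mid\xi(0))\to0$, which proves the claim.

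\emph{Step 2: $D_j=Y_j-h(\xi(j))$ is $\cT$-measurable whenever $z(j)$ is clear.}
Relabel so that $0$ becomes $j$ and the reference levels become positive levels not occurring in $j$. This shows that $h(\xi(j))$ is an $L^2$ limit of functions of p-values $P_{j'}$ with $z(j')\subseteq z(j)$. These sets are clear.

\emph{Step 3: $E[D_0\mid\cT\vee\cC]=0$.}
List the non-empty clear sets as $A_1,A_2,\dots$. Let $\cT_k$ be generated by $\cT$ and all effects of the classifications $A_1,\dots,A_k$. We prove $E[D_0\mid\cT_k]=0$ by induction. The case $k=0$ is Step 1.

Let $X$ be a bounded function of finitely many generators of $\cT_{k-1}$. Let $W$ be a bounded function of the effects of $A_k$. It suffices to show that $E[WD_0X]=0$. Take $l>0$ larger than all levels occurring in $X$, and let $\sigma_l$ exchange levels $0$ and $l$ in each coordinate outside $A_k$. Put $V_l=(D_0X)\circ\sigma_l$.

The map $\sigma_l$ can only shrink $z(j)$ for the p-values occurring in $X$. It sends $D_0$ to a $D_j$ with $z(j)=A_k$. By Step 2, $V_l$ is therefore $\cT_{k-1}$-measurable, and the induction hypothesis gives $E[D_0XV_l]=0$. For another such level $l'$, the map $\sigma_{l'}$ fixes $V_l$, so $E[V_{l'}V_l]=0$. The $V_l$ are thus orthogonal with equal norms, and Bessel's inequality gives $E[WV_l]\to0$. But $\sigma_l$ fixes $W$, so $E[WV_l]=E[WD_0X]$ for all $l$. This proves Step 3.

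Finally, no generator of $\cT\vee\cC$ involves an aliased effect of the index $0$. Hence $E[Y_0\mid\cC]=E[Y_0\mid\cT\vee\cC]=E[Y_0\mid\cT]$. \hfill$\square$

\subsection{Proof of Theorem 3}

We repeatedly use the following bound. Consider variables in $[0,1]$ indexed by a product set whose sides are at least $\nu$. Suppose two of them are independent whenever their indices share no coordinate. Counting the other pairs gives
\begin{equation}\label{e:var}
\mathrm{Var}(\text{their average})\le S/\nu .
\end{equation}
Write $L$ for a generic $L_i$. Its law has no atom below $1$, and $Q(r)=\gamma-E(\gamma-L)_+/r$ when $\gamma=q(r)$.

\medskip\noindent\emph{Part (i).}
Take $\gamma=q(r)$. By \eqref{e:var}, $M_\gamma/N\to E(1-L/\gamma)_+$ in probability. On the event $R\ge rN$,
\[
(R-M_\gamma)_+/R\ge1-M_\gamma/(rN)=Q(r)/\gamma+o_P(1).
\]
Now \eqref{e:main} gives the claim. The bound is below $1$ when $r>r(\alpha/(1-\eps^*))$, which proves the upper bound in \eqref{e:sand}.

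\medskip\noindent\emph{Part (ii).}
Fix $0<r<r(\alpha)$, and put $T_i=t_i(q(r))$. If $q(r)$ were $1$, we would have
\[
Q(r)\ge E[L\mid L<1]=E[1-\bar\eps_i\mid\bar\eps_i>0]\ge1-\eps^*>\alpha .
\]
So $q(r)<1$. As there are no atoms below $1$, we obtain $Q(r)<\alpha$ and
\begin{equation}\label{e:target}
\Pr(P_i\le T_i)=r,\qquad E[(1-\bar\eps_i)T_i]=rQ(r)<\alpha r .
\end{equation}

If $\emptyset\in\cD$ and $r<r((1-\bar\eps)\alpha)$, the same identities show that $T_i$ is a constant below $\alpha r$. By \eqref{e:var}, a fraction $r+o_P(1)$ of the p-values lie below it, and BH rejects all of them with probability tending to one. From now on let $\emptyset\notin\cD$.

\emph{A good map is feasible.}
The threshold $T_0$ is determined by $\Pr(P_0\le x\mid\cC)$ for rational $x$. By Lemma 3 it is $\cT$-measurable. Round $E[T_0\mid Z_0]$ to a multiple of $1/K$ to obtain $\tau_K(Z_0)$. Martingale convergence and relabelling give $E|\tau_K(Z_i)-T_i|\to0$ for $i\in B'$.

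Since $\Pr(P_i=T_i)=0$, replacing $\tau_K(Z_i)$ by $T_i$ changes $\hat r_{B'}(\tau_K)$ by $o_P(1)$. Given the effects, $P_i$ is independent of $Z_i$. The conditional mean of $K\one(P_i\ge\lambda)$ is $K\int_\lambda^1f_i$, which is at most $1$ and tends to $1-\eps_i$. So the same replacement changes $\hat v_{B'}(\tau_K)$ by $o_P(1)$. By \eqref{e:var}, \eqref{e:target} and $K^2/\nu\to0$,
\[
\hat r_{B'}(\tau_K)\to r,\qquad\hat v_{B'}(\tau_K)\to rQ(r)<\alpha r
\]
in probability. Thus $\tau_K$ satisfies \eqref{e:feas} with probability tending to one, and $\hat r_{B'}(\hat\tau)\ge r-o_P(1)$.

\emph{Training and testing agree.}
Condition on the effects whose indices consist only of reference levels. The pairs $(Z_i,P_i)$, $i\in B\cup B'$, are then identically distributed. Two of them are independent if their indices share no coordinate. There are at most $n^{1/8}$ possible signatures $\zeta$. Apply \eqref{e:var} to $\one(Z_i=\zeta,P_i\le k/K)$, $0\le k\le K$, and to $\one(Z_i=\zeta,P_i\ge\lambda)$. Summing the expected deviations shows that
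\[
\Delta=\sup_\tau\big\{|\hat r_B(\tau)-\hat r_{B'}(\tau)|+|\hat v_B(\tau)-\hat v_{B'}(\tau)|\big\}
\]
satisfies $E[\Delta]\le2(2K+1)n^{1/8}\sqrt{S/\nu}=o(1/K)$.

\emph{Counting rejections.}
Every neighbour of $i$ shares a coordinate with $i$, so $|\cN_i\cap B|\le S|B|/\nu$ for large $n$. With probability tending to one, $\hat\tau$ is feasible and $\Delta+KS/\nu\le1/K$. Then
\[
\widehat N\le|B|\{\hat v_B(\hat\tau)+KS/\nu\}\le\alpha k,\qquad\text{where }k=|B|\,\hat r_B(\hat\tau).
\]
Each of the $k$ hypotheses with $P_i\le w_i$ has weighted p-value at most $\alpha k/N$. So $R\ge k$. Since $|B|/N\to1$, we get $R/N\ge r-o_P(1)$. Let $r\uparrow r(\alpha)$.

\medskip\noindent\emph{Part (iii).}
Take $\pi_i=1-\bar\eps_i$ and $s_i=t_i(\gamma)$. Condition \eqref{e:weak} is then \eqref{e:J}, and $\pi_i/\bar f_i(P_i\wedge s_i)\ge L_i\wedge\gamma$. By Lemma 2, the average of $L_i\wedge\gamma$ over $\cR$ has expectation at most $\alpha$.

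Since $Q$ is continuous and $Q(1)\ge1-\eps^*>\alpha$, we have $Q(r(\alpha))=\alpha$. The absence of atoms gives $\gamma>\alpha$. For $r>r(\alpha)$, on the event $R\ge rN$, the average is at least
\[
\gamma-\frac1{rN}\sum_i(\gamma-L_i)_+=\gamma-(\gamma-\alpha)\frac{r(\alpha)}r+o_P(1).
\]
The constant on the right exceeds $\alpha$, so $\limsup\Pr(R\ge rN)<1$. With part (ii), this gives $r^*(\alpha)=r(\alpha)$. \hfill$\square$

\subsection{Proof of Theorem 4}

Choose $w\in(1/\kappa,1/(1-\eps^*))$. Then choose $a\in(0,\eps^*)$, $\beta\in(0,1/4)$ and $\eta>0$ so small that
\[
d:=w-\frac1{\kappa(1-a)}>0,\qquad\eps^*(1-\beta)>1-\frac1w+\eta .
\]
Let each row be active with probability $a/\eps^*$. Put $\eps_i=\eps^*$ in active rows and $\eps_i=0$ elsewhere, so that $\bar\eps_i=a$.

Take $g=(1-\beta)h_1+\beta h_2$, with distribution function $F$, where $h_1$ and $h_2$ have the form $b(1-p)^{b-1}$, $b>1$. Choose $h_2$ with $a\beta d\,h_2(0)>1/\kappa$, and $h_1$ with mass at least $1-\delta$ on $(0,\delta]$. We take $\alpha$ small and then $\delta$ small. Put $\alpha'=\alpha-2\delta/(a\eta)$.

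\emph{The procedure.}
Give a row the score $w_i=w$ if at least a fraction $1-1/w+\eta$ of its p-values are at most $\delta$. Otherwise give it $w_i=1$. Find the largest $k$ such that at least $k$ hypotheses have $P_i\le\alpha'w_ik/N$. Reject these if $k\ge aN/2$, and reject nothing otherwise. Then $R$ is non-increasing in $\mathbf P$.

\emph{Validity.}
Fix any $I^0$ and any law satisfying Assumption 1. Put $\tilde w_i=w$ in rows whose proportion of nulls is at most $1/w$, and $\tilde w_i=1$ in the others. Then $\sum_{i\in I^0}\tilde w_i\le N$.

A row has $w_i>\tilde w_i$ only if at least a fraction $\eta$ of its entries are null p-values at most $\delta$. By Markov's inequality this has probability at most $\delta/\eta$. Such rows contribute at most $2\delta/(a\eta)$ to the FDR. Every other false discovery has $P_i\le\alpha'\tilde w_iR/N$, and by Result 1 these contribute at most $\alpha'$. The procedure is valid.

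\emph{Power.}
Let $r_0=r(\alpha/\kappa)$. For small $\delta$, the hypotheses with $P_i\le\delta$ have mean Lfdr below $\alpha/\kappa$, so $r_0\ge aF(\delta)>a/2$. The oracle threshold is $t_0=\alpha r_0/\{\kappa(1-a)\}$, and
\[
r_0=aF(t_0)+\alpha r_0/\kappa .
\]
In particular $r_0\le2a$ for small $\alpha$. For small $\alpha$ and $\delta$,
\[
a\{F(\alpha'wr_0)-F(t_0)\}\ge a\beta\,h_2(2aw\alpha)\,r_0\Big\{\alpha'w-\frac{\alpha}{\kappa(1-a)}\Big\}>\frac{\alpha r_0}\kappa .
\]
Hence $aF(\alpha'wr)>r$ at $r=r_0$, and by continuity at some $r>r_0$.

For small $\delta$, an active row receives the score $w$ with probability tending to one. So the fraction of hypotheses with $P_i\le\alpha'w_ir$ is at least $aF(\alpha'wr)-o_P(1)$. It follows that $\Pr(R\ge rN)\to1$, and $r^*(\alpha)>r_0$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

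Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. \emph{J. Mach. Learn. Res.} 10.

Cai, T. T. and Sun, W. (2009). Simultaneous testing of grouped hypotheses: finding needles in multiple haystacks. \emph{J. Amer. Statist. Assoc.} 104.

Durand, G. (2019). Adaptive p-value weighting with power optimality. \emph{Electron. J. Stat.} 13.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102.

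Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38.

Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} 14.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50.

Goeman, J. (2026). A uniform improvement of the Benjamini--Hochberg procedure via e-closure. arXiv:2606.01854.

Guo, W. and Sarkar, S. (2020). Adaptive controls of FWER and FDR under block dependence. \emph{J. Statist. Plann. Inference} 208. arXiv:1611.03155.

Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83.

Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

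Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.

Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{J. R. Stat. Soc. B} 81.

Nandi, S. and Sarkar, S. K. (2021). Controlling the false discovery rate in complex multi-way classified hypotheses. arXiv:2105.10839.

Nandi, S., Sarkar, S. K. and Chen, X. (2021). Adapting to one- and two-way classified structures of hypotheses while controlling the false discovery rate. \emph{J. Statist. Plann. Inference} 215.

Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.

Oh, S. (2026). Certifying a sufficient Gaussian dependence regime for learned weighted FDR control. arXiv:2611.33892.

Rabinovich, M., Jordan, M. I. and Wainwright, M. J. (2020). Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725.

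Roquain, E. and van de Wiel, M. (2009). Optimal weighting for false discovery rate control. \emph{Electron. J. Stat.} 3.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66.

Towsner, H. (2017). $\sigma$-algebras for quasirandom hypergraphs. \emph{Random Structures Algorithms} 50.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

\endgroup
\end{document}
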